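\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Efficient Gate Set Tomography from Local Patches below a Crosstalk Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum processor has to be characterized with its own faulty preparations and measurements. Gate set tomography does this self-consistently, but for general noise its cost is exponential in the number of qubits. Here we show that polynomial time suffices when crosstalk is below a constant threshold. We consider $n$ qubits on a known graph of bounded degree, with gate layers arranged in a fixed number of layouts and no memory from one layer to the next. No operation is trusted. Preparations and measurements need only be informationally complete and well conditioned on each qubit, and layers may contain unknown two-qubit gates, resets and mid-circuit measurements with coherent or nonunital errors. Our protocol performs gate set tomography on patches of $O(\log (n/\varepsilon))$ qubits and joins the patches through their cumulants. For crosstalk strength $p$, we prove that $\widetilde O((n/\varepsilon)^{2+O(1/\log(1/p))})$ runs of circuits with at most one gate layer determine all of the exponentially many layers to diamond-norm error $\varepsilon$ in one common gauge. The resulting linear model, which need not be completely positive, fixes the full outcome distribution of every adaptive circuit with $T\le 1/\varepsilon$ layers up to error $O(T\varepsilon)$. For predicting circuits of depth $\Omega(n)$ from experiments of bounded depth, we show that the exponent $2+\Theta(1/\log(1/p))$ is optimal.
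\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Operating a large quantum processor requires a model of what it actually does. Ideally, the model covers every combination of gates that can run in parallel, includes coherent errors and crosstalk, and remains accurate on the entangled states that occur in a computation. It must also be obtained without a calibrated probe, because the only available preparations and measurements belong to the same faulty device.

Gate set tomography (GST) meets these demands for a few qubits~\cite{Merkel,BlumeKohout,Nielsen}. It estimates states, gates and measurements together, up to an unobservable change of basis called the gauge, and it extends to mid-circuit measurements~\cite{Rudinger}. Its cost is exponential in the number $n$ of qubits. Liu and Wild~\cite{LiuWild} recently took a different route, assembling a global channel from reduced channels on small windows. They obtain polynomial sample complexity for chains whose Choi state has exponentially decaying conditional mutual information (CMI). They leave open how to treat state-preparation and measurement (SPAM) errors, how to go beyond one dimension, and how to control the diamond norm. In this work, we achieve all three at once under a different locality assumption, and we learn the entire gate set.

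Our assumption is that crosstalk is weak. The operations on individual qubits, and on the pairs that take part in a gate, may be unknown and very noisy, provided that each qubit can be prepared and measured in an informationally complete way. Only the unintended coupling between these units must lie below a threshold. The threshold depends on the degree of the coupling graph, the number of local settings and the local conditioning of SPAM, but not on $n$. A single layer may therefore suffer an extensive number of crosstalk errors. As is usual in GST, we assume that the device retains no memory between layers.

The protocol runs random circuits containing at most one gate layer, performs linear-inversion GST on every small patch, and combines the results through a cumulant expansion. We prove that this recovers every layer in diamond norm, in a single gauge, from a nearly quadratic number of runs and in polynomial time. The main obstacle is that GST inverts a Gram matrix whose condition number is exponential in $n$, so that even a polynomially accurate estimate of this matrix appears useless. We overcome it with two observations. First, an error in a cumulant acts like a local operation inserted before and after the \emph{true} circuit. Second, such insertions can be moved through the unknown SPAM at a cost that depends only on their size. The consequence is that circuits with one layer determine the behavior of deep adaptive circuits, including repeated syndrome extraction on a two-dimensional array. A lower bound shows that the form of our exponent cannot be improved with experiments of bounded depth.

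We now place these results among earlier work. The closest approaches to scalable GST are the pairwise ansatz of Ref.~\cite{Govia} and linearized GST~\cite{Miller}, which rely on a perturbative description of the errors. Efficient self-consistent learning has been established for Pauli noise on Clifford gates with trusted single-qubit control~\cite{ChenPauli}. The learnability of Lindbladians and other dynamics in the presence of SPAM noise is studied in Refs.~\cite{FlammiaSinhaTong,XuLiuChen}. Efficient algorithms are also known for shallow unitary circuits~\cite{Huang}, for local Lindbladians probed at adjustable times~\cite{Mobus,Arad}, and for mixed states with a locally reversible preparation~\cite{Hu}. To our knowledge, no previous result learns a many-qubit gate set with general noise at a constant rate and no trusted operations in polynomial time. We avoid the CMI because its exponential decay can be destroyed by arbitrarily weak local noise~\cite{NewsomLevin}, even starting from a product state~\cite{Negari}. Our tools are the algebraic treatment of cumulants~\cite{Kubo,Ruelle} and Dobrushin's inductive approach to the cluster expansion~\cite{KoteckyPreiss,Dobrushin}, which we apply to weights that do not commute. Cluster expansions have previously been used to simulate short-time dynamics~\cite{WildAlhambra} and to learn Hamiltonians~\cite{HKT}.

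%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting}
\label{sec:setting}

The qubits occupy the vertices of a known graph of maximum degree $\Delta\ge2$. A \emph{layout} is a partition of the qubits into \emph{cells}, each consisting of one qubit or two adjacent qubits. Two cells are adjacent if an edge joins them. An \emph{operation} on a layout is a family of channels $\cE(x)$, where the setting $x=(x_c)$ assigns one of at most $q$ labels to every cell $c$. The input and the output of the operation are tensor products over the cells. We write $\|\cdot\|_\diamond$ for the diamond norm of an arbitrary linear map~\cite{Watrous}.

\begin{definition}[Weak crosstalk]
\label{def:crosstalk}
An operation has crosstalk at most $p$ if
\begin{equation}
\cE(x)=\sum_{\cS}\ \bigotimes_{S\in\cS}w_S(x_S)\otimes\bigotimes_{c\notin\bigcup\cS}\cE_c(x_c).
\label{eq:expansion}
\end{equation}
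The sum runs over all families $\cS$ of pairwise disjoint connected sets of cells, including the empty family. Each $\cE_c(x_c)$ is a channel on the cell $c$. Each $w_S(x_S)$ is a linear map on $S$ that depends only on the settings in $S$ and satisfies $\tr\circ\, w_S=0$ and $\|w_S\|_\diamond\le p^{|S|}$.
\end{definition}

We call the $\cE_c$ the \emph{on-site terms}. They are unknown and need not be close to any target. Proposition~\ref{prop:dynamics} below shows that the definition holds whenever neighboring cells, together with their local environments, are weakly coupled.

A device offers three kinds of operations.
\begin{enumerate}
\item A preparation $\rho(s)$, with single-qubit cells and settings $s_v\in\{1,2,3,4\}$.
\item Gate layers $G(x)$ on each of $L\ge1$ layouts. Every cell returns its qubits and a classical outcome $o_c$ with at most $q$ values, so that measurements and resets are included.
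\item A final measurement $M(y)$, with single-qubit cells and settings $y_v\in\{1,2,3\}$, which returns one bit $b_v$ per qubit.
\end{enumerate}
A circuit is the composition of these channels. In particular, a given setting always produces the same channel. We note that $\Delta+1$ layouts suffice to place a gate on every edge.

The preparations are meant to produce the states $\psi_1,\dots,\psi_4$ given by $|0\rangle,|1\rangle,|{+}\rangle,|{+i}\rangle$, and the measurements are meant to be in the three Pauli bases $|y,b\rangle$. Let $D_1,\dots,D_4$ be the dual basis, $\tr(D_s\psi_{s'})=\delta_{ss'}$, and let $\tau(y,b)=3|y,b\rangle\langle y,b|-\mathbb{I}$. For strings of labels, these symbols denote tensor products. We collect the actual preparations and measurements in two linear maps on $n$ qubits,
\begin{align}
B[X]&=\sum_s\tr(D_sX)\,\rho(s),\label{eq:B}\\
A[X]&=\mathbb{E}_y\sum_b\langle b|M(y)[X]|b\rangle\,\tau(y,b),\label{eq:A}
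\end{align}
where $y$ is uniformly random. Both maps preserve the trace, and both equal the identity for an ideal device. Applying the same formulas to the on-site terms of $\rho$ and $M$ defines single-qubit maps $B_v$ and $A_v$.

\begin{definition}
\label{def:device}
A $(p,K)$-device is a device whose operations all have crosstalk at most $p$, with $\|A_v^{-1}\|_\diamond\le K$ and $\|B_v^{-1}\|_\diamond\le K$ for every qubit $v$.
\end{definition}

The second condition quantifies informational completeness on each qubit. The learner knows the graph, the layouts, the label sets and the bounds $p$ and $K$, and nothing else.

We use two types of experiments, with all settings drawn independently and uniformly. The first consists of a preparation followed by a measurement, and the second has one gate layer in between. They give access to
\begin{equation}
F=AB,\qquad H(x)=A\,G(x)\,B,
\label{eq:FH}
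\end{equation}
and to $M(y)B$. Here and below, maps on qubits act trivially on classical outcomes. For a set $W$ of cells, the reduced map $H^{(W)}$ is obtained by feeding the state $\omega=\frac14\sum_s\psi_s$ into each qubit outside $W$, averaging over the settings outside $W$, and discarding all outputs outside $W$. The same notation applies to other maps. Reduced maps can be estimated by restricting the records to $W$, as in process shadow tomography~\cite{Kunjummen,Levy} (see Appendix~\ref{app:shadows}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning protocol}
\label{sec:protocol}

Linear-inversion GST~\cite{BlumeKohout,Nielsen} rests on the identity $F^{-1}H(x)=B^{-1}G(x)B$, which expresses a layer in the gauge $B$ through measurable quantities. The same formula can be evaluated on any set of cells,
\begin{equation}
g(W)=\bigl(F^{(W)}\bigr)^{-1}H^{(W)}.
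\label{eq:g}
\end{equation}
This is what an experimenter would report after performing GST on $W$ while ignoring the rest of the device. Because of crosstalk, $g(W)$ is in general not the reduction of any one global map, and estimates from overlapping sets are inconsistent.

We do not try to reconcile these estimates. Instead, we form their cumulants $\kappa$, defined by
\begin{equation}
g(W)=\sum_{\mathcal P}\ \bigotimes_{S\in\mathcal P}\kappa(S),
\label{eq:cumulants}
\end{equation}
where $\mathcal P$ runs over the partitions of $W$. When $W$ is the set $V$ of all cells, Eq.~\eqref{eq:cumulants} is an exact formula for $B^{-1}GB$. We truncate it to \emph{$k$-patches}, by which we mean nonempty sets of cells that are contained in a connected set of at most $k$ cells. There are only $n\,e^{O(k)}$ of them on any graph of bounded degree. The procedure is stated in Algorithm~\ref{alg:main}. Its output is the list of estimated cumulants, which specifies the model
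\begin{equation}
\hat G(x)=\sum_{\mathcal P}\ \bigotimes_{W\in\mathcal P}\hat\kappa(W)(x_W),
\label{eq:model}
\end{equation}
where $\mathcal P$ runs over the partitions of $V$ into $k$-patches.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Records of both experiments; patch size $k$.}
\KwOut{A model $(\hat\rho,\hat G,\hat M)$ of the device.}
\For{each layout}{
 \For{each $k$-patch $W$, in order of increasing size}{
  Estimate $\hat F^{(W)}$ and $\hat H^{(W)}$.\;
  $\hat g(W)\gets(\hat F^{(W)})^{-1}\hat H^{(W)}$.\;
  Choose $c\in W$ and set $\hat\kappa(W)\gets\hat g(W)-\sum_{c\in S\subsetneq W}\hat\kappa(S)\otimes\hat g(W\setminus S)$.\;
 }
 Define $\hat G$ by Eq.~\eqref{eq:model}.\;
}
Define $\hat M$ in the same way, taking for $\hat g(W)$ the estimate of $(MB)^{(W)}$.\;
Set $\hat\rho(s)\gets\psi_s$.\;
\caption{Gate set tomography from local patches.}
\label{alg:main}
\end{algorithm}

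Our first result converts accuracy on patches into global accuracy in diamond norm.

\begin{theorem}[Diamond norm bound for the gate set]
\label{thm:main}
There are constants $C_0\ge2$ and $0<p_0\le C_0^{-2}$, depending only on $\Delta$, $q$ and $K$, such that the following holds for every $(p,K)$-device with $p\le p_0$. Suppose that all reduced maps used in Algorithm~\ref{alg:main} are estimated to within $\eta$ in diamond norm for every setting, and that
\begin{equation}
E:=n\bigl[C_0^k\,\eta+(C_0p)^k\bigr]\le1.
\label{eq:E}
\end{equation}
Then $B$ and all $\hat F^{(W)}$ are invertible, $B[\hat\rho(s)]=\rho(s)$, and
\begin{equation}
\begin{split}
\|B\,\hat G(x)\,B^{-1}-G(x)\|_\diamond&\le2E,\\
\|\hat M(y)\,B^{-1}-M(y)\|_\diamond&\le2E
\end{split}
\label{eq:guarantee}
\end{equation}
for all layouts and all settings $s$, $x$ and $y$.
\end{theorem}

The error is measured in the physical frame, and the same gauge $B$ serves for all operations. If the preparations happen to be perfect, then $B=\id$ and the layers themselves are learned in diamond norm, even though the measurements are untrusted.

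The proof is given in Appendix~\ref{app:proof}. It starts from an exact identity that writes the error of the model as a sum of terms $X\otimes g(V\setminus S)$, where $X$ acts on $S$ and is built from errors in the cumulants. Each such term can be obtained from the true layer by inserting maps on $S$ before and after it. We show that these insertions can be moved through $A$, $B$ and the inverse Gram map at a cost $e^{O(|S|)}$ (Lemmas~\ref{lem:frames}--\ref{lem:insertion}). What remains in the middle is the channel $G(x)$, whose norm is one. This explains why $G(x)$ need not be invertible and why the norm of $F^{-1}$ never appears. Finally, we prove that the cumulants of the inconsistent family $g$ decay exponentially (Proposition~\ref{prop:decay}), which controls both the truncation and the statistical error.

Choosing $k$ and $\eta$ to balance the two terms in Eq.~\eqref{eq:E} gives the cost of the protocol.

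\begin{corollary}[Sample and time complexity]
\label{cor:samples}
Let $p\le p_0$ and $\varepsilon,\delta\in(0,1)$. There is a constant $c_0$, depending only on $\Delta$, $q$ and $K$, such that with $\gamma=c_0/\ln(1/p)$,
\begin{equation}
N=O\Bigl((n/\varepsilon)^{2+\gamma}\,\ln(2nL/\delta)\Bigr)
\end{equation}
runs of each of the $L+1$ experiments make both errors in Eq.~\eqref{eq:guarantee} at most $\varepsilon$, for all layouts and settings, with probability at least $1-\delta$. The model consists of $O(Ln(n/\varepsilon)^\gamma)$ numbers and is computed with $O(LNn(n/\varepsilon)^\gamma)$ arithmetic operations.
\end{corollary}

The proof is in Appendix~\ref{app:corollary}. The classical processing is close to linear in the size of the data when $p$ is small.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}
\label{sec:applications}

\subsection{Learning open-system dynamics}

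Definition~\ref{def:crosstalk} follows from a standard microscopic description. Attach to each cell an environment of arbitrary finite dimension, and let the environments start each operation in a product state. Suppose that the joint system evolves under the generator
\begin{equation}
\sum_c\cL_c(t,x_c)+\sum_{c\sim c'}\mathcal K_{cc'}(t,x_c,x_{c'}),
\label{eq:generator}
\end{equation}
where every term is a time-dependent Lindbladian on the indicated cells and their environments. At the end, a channel on each cell and its environment produces the output of that cell.

\begin{proposition}
\label{prop:dynamics}
If $\int\|\mathcal K_{cc'}\|_\diamond\,\mathrm{d}t\le J\le\frac12$ for all adjacent cells and all settings, then the operation has crosstalk at most $2^\Delta\sqrt{2J}$.
\end{proposition}

The proof is in Appendix~\ref{app:applications}. There is no restriction on the $\cL_c$, which contain the control pulses and the local noise. Since the environments take part in the evolution, the dynamics of the qubits within a layer may be non-Markovian. Couplings of longer but bounded range are included by adding edges to the graph.

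Both models simulated in Ref.~\cite{LiuWild} have this form: a dephased Heisenberg chain, and a layer of iSWAP gates with stray couplings. Corollary~\ref{cor:samples} applies to them, and to their analogues in any fixed dimension, when the evolution time or the stray coupling is below a constant. No hypothesis on the CMI is required.

\subsection{Predicting noisy circuits}

The gauge cancels in every circuit, so Theorem~\ref{thm:main} has a gauge-independent consequence. We call a circuit \emph{adaptive} if the layout and the settings of each operation may depend on earlier outcomes. Let $P$ be the joint distribution of all its outcomes, and let $\hat P$ be the function obtained by substituting the model for the device.

\begin{corollary}[Prediction]
\label{cor:prediction}
If the errors in Eq.~\eqref{eq:guarantee} are at most $\varepsilon$, then every adaptive circuit with at most $T$ gate layers satisfies
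\begin{equation}
\|\hat P-P\|_1\le(1+\varepsilon)^{T+1}-1.
\end{equation}
Hence, for $p\le p_0$ and fixed $L$, $O((nT/\varepsilon)^{2+\gamma}\ln(2n/\delta))$ runs give $\|\hat P-P\|_1\le\varepsilon$ for all such circuits simultaneously, with probability at least $1-\delta$.
\end{corollary}

For example, the logical failure probability of an error-correction experiment with $T$ layers is determined to additive error $\varepsilon$ for every decoder, by experiments that never prepare a code state. This is a statement about information. Evaluating $\hat P$ for a deep circuit can be as hard as simulating a quantum computer.

The theorem also justifies fitting a physical model to local data, by whatever method.

\begin{corollary}[Local agreement implies global agreement]
\label{cor:agreement}
Consider two $(p,K)$-devices with $p\le p_0$ and the same layouts and labels. Suppose that their reduced maps $F^{(W)}$, $H^{(W)}$ and $(MB)^{(W)}$ agree to within $\eta$ on all $k$-patches, and that Eq.~\eqref{eq:E} holds. Then their outcome distributions on any adaptive circuit with at most $T$ gate layers differ by at most $2[(1+2E)^{T+1}-1]$ in $\ell_1$ norm.
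\end{corollary}

Both corollaries are proved in Appendix~\ref{app:applications}. The exponent $2+\gamma$ is intrinsic to learning from shallow experiments.

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $0<p\le\frac12$. There is an absolute constant $c_1$ such that the following holds for all sufficiently large $n$, all $T\ge c_1n$ and all $\varepsilon\le\frac1{17}$ with $nT/\varepsilon\le e^n$. There is a family of $(p,1)$-devices on a chain, with three layouts and a constant number of labels, for which any learner that runs adaptively chosen circuits of at most $D$ gate layers needs
\begin{equation}
N\ge\frac1{D^2}\Bigl(\frac{nT}{\varepsilon}\Bigr)^{2+\frac{1}{4\ln(1/p)}}
\end{equation}
runs in order to predict all circuits of at most $T$ layers to $\ell_1$ error $\varepsilon$ with probability $9/10$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The devices in this family have perfect SPAM. For bounded $D$, the theorem matches Corollary~\ref{cor:prediction} up to the value of the constant in $\gamma=\Theta(1/\ln(1/p))$. In this sense, the lack of trusted operations does not change the scaling.

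%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and outlook}

We have shown that, below a constant crosstalk threshold, a memoryless processor on a known graph of bounded degree can be characterized completely and self-consistently in polynomial time. The protocol only requires ordinary GST on small patches, and the result covers all parallel combinations of gates, measurements and resets within the given layouts.

Some restriction on $p$ is unavoidable for any method based on patches. Consider a layer that leaves the qubits alone and returns uniformly random bits subject to a fixed total parity. On a connected graph it has crosstalk at most $1$, with a single nonzero term $w_V$. The two parities agree on every patch that misses a qubit, yet one run distinguishes them. Our threshold $p_0$ is far below $1$, and we have made no attempt to optimize it or to test the protocol numerically.

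As in ordinary linear-inversion GST, the model is not completely positive in general. Corollary~\ref{cor:agreement} validates any physical model with weak crosstalk that fits the patches, but we do not know how to find one in polynomial time. Another question is whether the long sequences of conventional GST~\cite{Nielsen} can attain the factor $D^{-2}$ in Theorem~\ref{thm:lower}. Finally, leakage and environments that persist over many layers lie outside our assumptions. Treating them would require patches that extend in time as well as in space.

\appendix
\onecolumngrid
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definitions and notation}
\label{app:notation}

The letter $C$ denotes a constant, at least $1$, that depends only on $\Delta$, $q$ and $K$ and may change from line to line. It never depends on $p$. We take $p_0$ small enough that $Cp$ is as small as required in each of the finitely many steps below.

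We fix a layout with cell set $V$. Every cell has at most $2\Delta$ neighbors. A connected set of $j$ cells can be traversed, starting from any of its cells, by a walk of length $2(j-1)$. At most $(4\Delta^2)^j$ such sets therefore contain a given cell $c$, and
\begin{equation}
\sum_{S\ni c,\ S\text{ connected}}(8\Delta^2)^{-|S|}\le1.
\label{eq:animals}
\end{equation}
The same count shows that there are at most $nC^k$ $k$-patches. Two sets are \emph{separated} if they are disjoint and no edge joins them.

For a map that depends on settings, $\|\cdot\|$ is the largest diamond norm over the settings. It is submultiplicative under composition and tensor products. A map on a subset of the qubits is extended by the identity elsewhere. For a set $S$ of cells, let $\phi_S$ be the linear operation that feeds $\omega$ into each qubit of $S$, averages over the settings in $S$ and traces out the outputs of $S$. It does not increase the norm, and $H^{(W)}=\phi_{V\setminus W}(H)$. Applied to a map on $S$ alone, $\phi_S$ gives $1$ if the map preserves the trace and $0$ if it annihilates the trace.

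\begin{definition}[Local expansion]
A map has a local expansion if it has the form of Eq.~\eqref{eq:expansion}, with trace-preserving on-site terms of norm at most $C$ and with weights satisfying $\tr\circ\,w_S=0$ and $\|w_S\|\le(Cp)^{|S|}$. Complete positivity is not required. We write $\cE_S=\bigotimes_{c\in S}\cE_c$ for a product of on-site terms.
\end{definition}

We handle cumulants with the algebraic method of Ref.~\cite{Ruelle}. Let $\cL_S$ be the space of setting-dependent linear maps from the qubits of $S$ to the outputs of $S$, with $\cL_\emptyset=\mathbb C$. Let $\cA$ consist of all functions $u$ that assign to each $S\subseteq V$ an element $u(S)\in\cL_S$. We equip $\cA$ with
\begin{equation}
(uu')(S)=\sum_{S'\subseteq S}u(S')\otimes u'(S\setminus S'),\qquad\|u\|=\sum_S\|u(S)\|.
\end{equation}
This makes $\cA$ a commutative algebra with a submultiplicative norm. Its unit takes the value $1$ on $\emptyset$ and vanishes elsewhere. The weighted norm $\sum_Sa^{|S|}\|u(S)\|$ is also submultiplicative for every $a\ge1$. The restriction $u\mapsto u|_W$, which sets $u(S)$ to zero unless $S\subseteq W$, is a homomorphism.

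Elements with $u(\emptyset)=0$ are nilpotent. Hence $\exp$ and $\log$ are mutually inverse polynomial maps between the elements with $u(\emptyset)=0$ and those with $u(\emptyset)=1$, and $\log$ turns products into sums. Expanding the exponential shows that Eq.~\eqref{eq:cumulants} reads $g=e^\kappa$, with $g(\emptyset)=1$. Likewise, Eq.~\eqref{eq:model} reads $\hat G=e^{\hat\kappa}(V)$, where $\hat\kappa$ is set to zero outside the $k$-patches. The recursion in Algorithm~\ref{alg:main} sorts the partitions of $W$ by the block that contains $c$. Since nonempty subsets of $k$-patches are $k$-patches, it gives $\hat\kappa|_W=\log(\hat g|_W)$ for each $k$-patch $W$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We carry out the proof for a gate layer and indicate at the end how it simplifies for the final measurement. We first record that the measurable maps inherit the structure of the device.

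\begin{lemma}
\label{lem:composition}
The maps $A$ and $B$ have local expansions on single-qubit cells, with on-site terms $A_v$ and $B_v$. The maps $F$ and $H$ have local expansions on the layout of $G$, with on-site terms $F_c=A_cB_c$ and $H_c=A_cG_cB_c$, where $A_c$ and $B_c$ are the products over the qubits of $c$. The map $MB$ has a local expansion on single-qubit cells.
\end{lemma}

\begin{proof}
Insert Eq.~\eqref{eq:expansion} into Eqs.~\eqref{eq:B} and \eqref{eq:A}. Each factor depends only on its own settings, so the sum over $s$ and the average over $y$ factorize. The norm of a factor on $S$ grows by at most $C^{|S|}$. The trace conditions persist because $\sum_sD_s=\mathbb I$ and $\tr\tau(y,b)=1$.

A term of $AGB$ is specified by three families of connected sets, one for each factor. Replace every set by the cells that it meets, link two sets if they then share a cell, and divide the sets into linked classes. The unions of the classes are disjoint and connected. The term is a tensor product of one map per class and of the on-site terms $H_c$ on the remaining cells. Defining $w_S$ as the sum over all triples of families that form a single class with union $S$, we obtain Eq.~\eqref{eq:expansion}.

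A family of disjoint connected sets inside $S$ is determined by the vertices that it covers and the edges that lie within its members. There are thus at most $C^{|S|}$ triples. The sizes of the sets in a triple add up to at least $|S|$, so each triple contributes at most $(Cp)^{|S|}$ in norm. Each contribution annihilates the trace: the last factor with a nonempty family does so, and the later factors preserve the trace. The argument for $F$ and $MB$ is the same with two families.
\end{proof}

The next lemma is Dobrushin's induction~\cite{Dobrushin}, arranged so that it does not use commutativity.

\begin{lemma}[Ratio bound]
\label{lem:ratio}
Let $(\Xi_U)_{U\subseteq V}$ be elements of a finite-dimensional algebra with a submultiplicative norm and $\|1\|=1$, and let $\Xi_\emptyset=1$. Suppose that for every $U$ and every $c\in U$ there are elements $\zeta_j$ and sets $T_j\ni c$ such that
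\begin{equation}
\Xi_U=\Xi_{U\setminus c}+\sum_j\zeta_j\,\Xi_{U\setminus T_j},\qquad\sum_j2^{|T_j|}\|\zeta_j\|\le1.
\label{eq:recursion}
\end{equation}
Then every $\Xi_U$ is invertible and $\|\Xi_U\Xi_{U\setminus c}^{-1}-1\|\le\frac12$. Moreover, $\|\Xi_U\Xi_{U'}^{-1}\|\le2^{|U\triangle U'|}$ whenever one of $U$ and $U'$ contains the other.
\end{lemma}

\begin{proof}
We use induction on $|U|$. An element within $\frac12$ of the unit is invertible, and both it and its inverse have norm at most $2$. The product $\Xi_{U\setminus T_j}\Xi_{U\setminus c}^{-1}$ telescopes into at most $|T_j|-1$ inverses of ratios covered by the induction hypothesis. Therefore
\begin{equation}
\|\Xi_U\Xi_{U\setminus c}^{-1}-1\|\le\sum_j\|\zeta_j\|\,2^{|T_j|-1}\le\tfrac12,
\end{equation}
and $\Xi_U$ is invertible. The last statement follows by telescoping again.
\end{proof}

We will mostly apply the lemma to \emph{polymer sums}. Given elements $\zeta_S$ for the connected sets $S$, which commute whenever the sets are disjoint, let $\Xi_U=\sum_\cS\prod_{S\in\cS}\zeta_S$, where $\cS$ runs over families of disjoint connected subsets of $U$. Sorting the families by the member that contains $c$ gives
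\begin{equation}
\Xi_U=\Xi_{U\setminus c}+\sum_{c\in S\subseteq U}\zeta_S\,\Xi_{U\setminus S}=\Xi_{U\setminus c}+\sum_{c\in S\subseteq U}\Xi_{U\setminus S}\,\zeta_S .
\end{equation}
If $\|\zeta_S\|\le(16\Delta^2)^{-|S|}$, then Eq.~\eqref{eq:animals} lets us apply Lemma~\ref{lem:ratio} both to the algebra and to the algebra with the reversed product. For nested $U$ and $U'$ we obtain
\begin{equation}
\|\Xi_U\Xi_{U'}^{-1}\|\le2^{|U\triangle U'|},\qquad\|\Xi_{U'}^{-1}\Xi_U\|\le2^{|U\triangle U'|}.
\label{eq:polymer}
\end{equation}

The first application shows that local maps remain bounded when they are moved through the unknown SPAM, although $\|A^{-1}\|$ and $\|B^{-1}\|$ may be exponentially large.

\begin{lemma}[Conjugation by SPAM]
\label{lem:frames}
The maps $A$ and $B$ are invertible. If $X$ is a linear map that acts on a set $S$ of qubits, and possibly on classical registers, then
\begin{equation}
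\|BXB^{-1}\|\le C^{|S|}\|X\|,\qquad\|A^{-1}XA\|\le C^{|S|}\|X\|.
\end{equation}
\end{lemma}

\begin{proof}
In this proof the cells are single qubits. We have $B=\Xi_VB_V$, where $\Xi$ is the polymer sum with $\zeta_T=w_TB_T^{-1}$. Since $\|\zeta_T\|\le(CKp)^{|T|}$, Eq.~\eqref{eq:polymer} applies, and $B$ is invertible. The map $X'=B_SXB_S^{-1}$ has norm at most $C^{|S|}\|X\|$ and commutes with $\Xi_{V\setminus S}$. Hence
\begin{equation}
BXB^{-1}=\Xi_VX'\Xi_V^{-1}=\bigl(\Xi_V\Xi_{V\setminus S}^{-1}\bigr)\,X'\,\bigl(\Xi_{V\setminus S}\Xi_V^{-1}\bigr)
\end{equation}
has norm at most $4^{|S|}\|X'\|$. Similarly, $A=A_V\Xi_V$ with $\zeta_T=A_T^{-1}w_T$, and
\begin{equation}
A^{-1}XA=\bigl(\Xi_V^{-1}\Xi_{V\setminus S}\bigr)\,A_S^{-1}XA_S\,\bigl(\Xi_{V\setminus S}^{-1}\Xi_V\bigr).\qedhere
\end{equation}
\end{proof}

Next we control the reduced maps. For later use we include complex parameters $z\in\mathbb C^V$. Let $F_z$ and $H_z$ be obtained from the local expansions of $F$ and $H$ by multiplying each weight $w_S$ by $z^S=\prod_{c\in S}z_c$. These maps preserve the trace for every $z$, and we recover $F$ and $H$ at $z=\mathbf 1=(1,\dots,1)$.

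\begin{lemma}[Reduced maps]
\label{lem:reduced}
There is a constant $C_1$ such that, for all $W\subseteq V$ and all $z$ with $|z_c|\le R:=1/(C_1p)$,
\begin{equation}
\|H_z^{(W)}\|\le C^{|W|},\qquad\|(F_z^{(W)})^{-1}\|\le C^{|W|}.
\label{eq:reduced1}
\end{equation}
Moreover, for every $S\subseteq V$,
\begin{equation}
\bigl\|B\,(F^{(V\setminus S)})^{-1}F\,B^{-1}\bigr\|\le C^{|S|}.
\label{eq:reduced2}
\end{equation}
\end{lemma}

\begin{proof}
Apply $\phi_{V\setminus W}$ to the local expansion. The on-site terms outside $W$ become $1$, and the weight of a set $T$ becomes $z^T\phi_{T\setminus W}(w_T)$, which vanishes unless $T$ meets $W$. Assigning each set to one of its cells in $W$ gives
\begin{equation}
\|H_z^{(W)}\|\le\prod_{c\in W}\Bigl(C+\sum_{T\ni c}R^{|T|}\|w_T\|\Bigr)\le C^{|W|}
\end{equation}
by Eq.~\eqref{eq:animals}, if $C_1$ is large enough.

For $F$, the same operation gives $F_z^{(W)}=F_W\,\Xi'_V$, where $\Xi'$ is the polymer sum with
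\begin{equation}
\zeta'_T=z^T\,F_{T\cap W}^{-1}\,\phi_{T\setminus W}(w_T).
\label{eq:zetaprime}
\end{equation}
These elements commute for disjoint sets, and $\|F_c^{-1}\|\le K^4$. Thus Eq.~\eqref{eq:polymer} applies for large $C_1$. Because $\zeta'_T=0$ when $T$ misses $W$, we have $\Xi'_{V\setminus W}=1$ and hence $\|(\Xi'_V)^{-1}\|\le2^{|W|}$. This proves Eq.~\eqref{eq:reduced1}.

For Eq.~\eqref{eq:reduced2}, take $z=\mathbf 1$ and $W=V\setminus S$. Write $F=F_V\Xi_V$ with $\zeta_T=F_T^{-1}w_T$. For $T\subseteq W$ we have $\zeta_T=\zeta'_T$, so $\Xi_W=\Xi'_W$. Since $\Xi'_V$ acts trivially on $S$,
\begin{equation}
(F^{(W)})^{-1}F=F_S\,(\Xi'_V)^{-1}\Xi_V=F_S\,\bigl[(\Xi'_V)^{-1}\Xi'_W\bigr]\,\bigl[\Xi_W^{-1}\Xi_V\bigr].
\end{equation}
We now change the norm to $\|X\|_B=\|BXB^{-1}\|$, which is submultiplicative and gives the identity norm one. By Lemma~\ref{lem:frames}, $\|F_S\|_B\le C^{|S|}$, and both $\|\zeta_T\|_B$ and $\|\zeta'_T\|_B$ are at most $(Cp)^{|T|}$. Equation~\eqref{eq:polymer} in this norm bounds each square bracket by $2^{|S|}$.
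\end{proof}

We can now bound the effect of a local error in the physical frame.

\begin{lemma}[Local insertions]
\label{lem:insertion}
There is a constant $C_2\ge1$ such that, for all $S\subseteq V$ and $X\in\cL_S$,
\begin{equation}
\bigl\|B\,[X\otimes g(V\setminus S)]\,B^{-1}\bigr\|\le C_2^{|S|}\|X\|.
\end{equation}
\end{lemma}

\begin{proof}
Fix the setting $x$, and let $S$ contain $m\le2|S|$ qubits. In terms of the $4^m$ Pauli strings $Q_j$ on these qubits, $X[\,\cdot\,]=\sum_jP_j\tr(Q_j\,\cdot\,)$, where $P_j=2^{-m}X[Q_j]$ satisfies $\|P_j\|_1\le\|X\|$. Define the maps
\begin{equation}
\mathcal R_j=P_j\otimes\tr_S(\,\cdot\,),\qquad\mathcal R'_j=\omega^{\otimes m}\otimes\tr_S(Q_j\,\cdot\,),
\end{equation}
which act on the outputs and the inputs of $S$, respectively. They obey $\|\mathcal R_j\|\le\|X\|$ and $\|\mathcal R_j'\|\le1$. By the definition of the reduced map,
\begin{equation}
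X\otimes H^{(V\setminus S)}=\mathbb E_{x'}\sum_j\mathcal R_j\,H(x')\,\mathcal R'_j ,
\end{equation}
where $x'$ agrees with $x$ outside $S$ and is uniformly random on $S$. Now $X\otimes g(V\setminus S)=(F^{(V\setminus S)})^{-1}[X\otimes H^{(V\setminus S)}]$. Using $H=AGB$ and $FB^{-1}A^{-1}=\id$, we find
\begin{equation}
B\,[X\otimes g(V\setminus S)]\,B^{-1}=\mathbb E_{x'}\sum_j\bigl[B(F^{(V\setminus S)})^{-1}FB^{-1}\bigr]\,\bigl[A^{-1}\mathcal R_jA\bigr]\,G(x')\,\bigl[B\mathcal R'_jB^{-1}\bigr].
\label{eq:insertion}
\end{equation}
The channel $G(x')$ has norm one. The three brackets are bounded by Lemmas~\ref{lem:reduced} and \ref{lem:frames}, and there are at most $16^{|S|}$ values of $j$.
\end{proof}

It remains to prove that the cumulants decay. We regard $e_c=F_c^{-1}H_c$ as an element of $\cA$ supported on $\{c\}$. It satisfies $\|e_c\|\le C$ and $e_c^2=0$.

\begin{proposition}[Decay of cumulants]
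\label{prop:decay}
There are elements $\lambda_U\in\cA$, indexed by the nonempty connected sets $U$, such that
\begin{equation}
\kappa=\sum_{c\in V}e_c+\sum_U\lambda_U,\qquad\lambda_U=\lambda_U|_U,\qquad\lambda_U(\emptyset)=0,\qquad\|\lambda_U\|\le(Cp)^{|U|}.
\end{equation}
\end{proposition}

\begin{proof}
For $|z_c|\le R$, define $g_z\in\cA$ by $g_z(W)=(F_z^{(W)})^{-1}H_z^{(W)}$. By Lemma~\ref{lem:reduced}, it is holomorphic in $z$ and $\|g_z(W)\|\le C^{|W|}$. We have $g_z(\emptyset)=1$ and $g_0=\prod_c(1+e_c)$. Put $f(z)=g_zg_0^{-1}$, so that $\log f(\mathbf 1)=\kappa-\sum_ce_c$. We write $z_U$ for the vector that agrees with $z$ on $U$ and vanishes elsewhere.

At the point $z_U$, only weights on subsets of $U$ survive. The maps $F_{z_U}$ and $H_{z_U}$ are then tensor products of trace-preserving maps on the connected components of $U$ and on the single cells outside $U$. Their reductions factorize in the same way, so $g_{z_U}$ is the product in $\cA$ of its restrictions to these pieces. It follows that
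\begin{equation}
f(z_U)=g_{z_U}|_U\prod_{c\in U}(1-e_c),\qquad\|f(z_U)\|\le C^{|U|},\qquad f(z_{U\cup U'})=f(z_U)f(z_{U'})\ \text{ for separated }U,U'.
\label{eq:factorize}
\end{equation}

For a holomorphic function $h$, let $\partial_Sh(z)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h(z_{S'})$. This is the sum of the Taylor monomials that involve exactly the variables in $S$, and $h(z_U)=\sum_{S\subseteq U}\partial_Sh(z)$. If $\|h(z_S)\|\le h_0$ on the polydisc of radius $r_1$, then Cauchy's estimate for the Taylor coefficients gives
\begin{equation}
\|\partial_Sh(z)\|\le h_0\,(2r_2/r_1)^{|S|}\qquad\text{whenever }|z_c|\le r_2\le r_1/2 .
\label{eq:cauchy}
\end{equation}

By Eq.~\eqref{eq:factorize}, $\partial_{S\cup S'}f=\partial_Sf\,\partial_{S'}f$ for separated sets. Let $\bar S$ consist of $S$ and its neighbors, so that $|\bar S|\le(2\Delta+1)|S|$. Sorting the subsets of $U$ that contain $c$ by the connected component of $c$, we obtain
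\begin{equation}
f(z_U)=f(z_{U\setminus c})+\sum_{c\in S\subseteq U,\ S\text{ connected}}\partial_Sf(z)\,f(z_{U\setminus\bar S}).
\end{equation}
Let $|z_c|\le r:=R/C_3$, with a large constant $C_3$. Equation~\eqref{eq:cauchy} gives $\|\partial_Sf(z)\|\le(2C/C_3)^{|S|}$, and by Eq.~\eqref{eq:animals} the hypothesis of Lemma~\ref{lem:ratio} holds with $\Xi_U=f(z_U)$ and the sets $\bar S$. Each ratio $f(z_U)f(z_{U\setminus c})^{-1}$ is therefore within $\frac12$ of the unit, and its logarithm has norm at most $\ln2$. Adding these logarithms gives
\begin{equation}
\|\log f(z_U)\|\le|U|\ln2\qquad\text{for }|z_c|\le r.
\end{equation}

Define $\lambda_U=\partial_U\log f(\mathbf 1)$. The $\lambda_U$ sum to $\log f(\mathbf 1)$, and $\lambda_\emptyset=0$. They vanish on $\emptyset$, and they are supported on subsets of $U$ by Eq.~\eqref{eq:factorize}. If $U$ is the union of two nonempty separated sets, then $\log f(z_U)$ is a sum of two functions that each depend on only one of them, so $\lambda_U=0$. Finally, $r=1/(C_1C_3p)\ge2$ for small $p$, and Eq.~\eqref{eq:cauchy} yields $\|\lambda_U\|\le|U|(2/r)^{|U|}\le(Cp)^{|U|}$.
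\end{proof}

We now assemble these results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The identity $B[\psi_s]=\rho(s)$ is immediate from Eq.~\eqref{eq:B}, and $B$ is invertible by Lemma~\ref{lem:frames}. Equation~\eqref{eq:E} implies $\eta\le C_0^{-k}$. By choosing $C_0$ large, we may thus assume $C^k\eta\le\frac12$ for each constant $C$ below. In particular, Eq.~\eqref{eq:reduced1} shows that $\hat F^{(W)}$ is invertible and that $\|\hat g(W)-g(W)\|\le C^k\eta$ for every $k$-patch $W$.

Let $u=\hat\kappa-\kappa$. Since $\cA$ is commutative, $e^{\hat\kappa}=e^ug$, and evaluating this on $V$ gives the exact identity
\begin{equation}
\hat G=g(V)+\sum_{S\ne\emptyset}e^u(S)\otimes g(V\setminus S).
\end{equation}
We have $Bg(V)B^{-1}=G$. Lemma~\ref{lem:insertion} and the submultiplicativity of the weighted norm then give
\begin{equation}
\|B\hat GB^{-1}-G\|\le\sum_{S\ne\emptyset}C_2^{|S|}\|e^u(S)\|\le e^{E'}-1,\qquad E'=\sum_{W\neq\emptyset}C_2^{|W|}\|u(W)\|.
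\label{eq:Eprime}
\end{equation}

If $W$ is not a $k$-patch, then $|W|\ge2$ and $u(W)=-\kappa(W)$, and every connected set containing $W$ has more than $k$ cells. By Proposition~\ref{prop:decay}, these sets $W$ contribute to $E'$ at most
\begin{equation}
\sum_{U\text{ connected},\ |U|>k}C_2^{|U|}\|\lambda_U\|\le n\sum_{j>k}(Cp)^j\le n(Cp)^k .
\end{equation}

Now let $W$ be a $k$-patch. Only sets $U$ that meet $W$ contribute to $\kappa|_W$, so Proposition~\ref{prop:decay} and Eq.~\eqref{eq:animals} give $\|\kappa|_W\|\le C|W|$. Hence $\|(g|_W)^{-1}\|=\|e^{-\kappa|_W}\|\le C^k$, and
\begin{equation}
u|_W=\log\bigl[1+(\hat g|_W-g|_W)(g|_W)^{-1}\bigr].
\end{equation}
The second term in the bracket has norm at most $C^k\eta\le\frac12$, so $\|u(W)\|\le2C^k\eta$. Summing over the $nC^k$ patches, we conclude that $E'\le E$ for sufficiently large $C_0$. Since $e^E-1\le2E$ for $E\le1$, the bound for $\hat G$ follows. We decrease $p_0$ if necessary so that $p_0\le C_0^{-2}$.

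For the final measurement, take single-qubit cells, $H=MB$ and $g(W)=H^{(W)}$. All factors of $A$ and $F$, and the factor $B$ on the output side, are then absent. The proof of Proposition~\ref{prop:decay} is unchanged, with $e_c=H_c$. Equation~\eqref{eq:insertion} becomes
\begin{equation}
[X\otimes g(V\setminus S)]\,B^{-1}=\mathbb E_{y'}\sum_j\mathcal R_j\,M(y')\,\bigl[B\mathcal R_j'B^{-1}\bigr],
\end{equation}
and the argument above bounds $\|\hat MB^{-1}-M\|$ by $2E$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sample complexity}

\subsection{Estimating the reduced maps}
\label{app:shadows}

A run with one gate layer produces a record $(s,x,o,y,b)$. For a set $W$ of cells containing $m$ qubits, and a setting $x'_W$, define the single-run estimator
\begin{equation}
\hat h_W(x'_W)[X]=\frac{\mathbf 1[x_W=x'_W]}{\Pr(x_W=x'_W)}\;4^m\tr(D_{s_W}X)\;|o_W\rangle\langle o_W|\otimes\tau(y_W,b_W).
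\end{equation}
Conditioned on $s$ and $x$, the mean of $|o\rangle\langle o|\otimes\tau(y,b)$ is $AG(x)[\rho(s)]$. Since $\tr\tau=1$, dropping the factors outside $W$ amounts to a partial trace. Furthermore, $\tr(D_s\omega)=\frac14$ gives
\begin{equation}
\mathbb E_s\,4^m\tr(D_{s_W}X)\,\rho(s)=B[X\otimes\omega^{\otimes(n-m)}].
\end{equation}
The mean of $\hat h_W$ is therefore exactly $H^{(W)}$, whatever the SPAM errors are. For $F^{(W)}$, we use the experiment without a gate layer and omit $x$ and $o$. For $(MB)^{(W)}$, we use the same experiment, let $y$ and $b$ take the roles of $x$ and $o$, and omit $\tau$. In each case we average over $N$ independent runs.

For a $k$-patch, each estimator has at most $C^k$ real entries in a product basis, all bounded by $C^k$. The diamond norm is at most $C^k$ times the largest entry. By Hoeffding's inequality and a union bound over the $(2L+1)nC^k$ entries,
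\begin{equation}
N\ge C^k\,\eta^{-2}\ln(2nL/\delta)
\label{eq:hoeffding}
\end{equation}
ensures that all estimates are accurate to within $\eta$ with probability at least $1-\delta$.

\subsection{Proof of Corollary~\ref{cor:samples}}
\label{app:corollary}

\begin{proof}
Choose
\begin{equation}
k=\Bigl\lceil\frac{2\ln(4n/\varepsilon)}{\ln(1/p)}\Bigr\rceil,\qquad\eta=\frac{\varepsilon}{4nC_0^k}.
\end{equation}
Since $C_0p\le\sqrt p$, we have $(C_0p)^k\le\varepsilon/4n$, and thus $2E\le\varepsilon$. For any constant $C$,
\begin{equation}
C^k\le C\,(4n/\varepsilon)^{2\ln C/\ln(1/p)}=O\bigl((n/\varepsilon)^\gamma\bigr)
\end{equation}
if $c_0\ge2\ln C$. The bound on $N$ now follows from Eq.~\eqref{eq:hoeffding} and Theorem~\ref{thm:main}. The model has $C^k$ entries for each of at most $(L+1)nC^k$ patches. Each run updates at most $nC^k$ entries, and the inversion and the recursion in Algorithm~\ref{alg:main} take $C^k$ operations per patch.
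\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
We combine Assouad's method~\cite{Yu} with the hybrid argument of Ref.~\cite{BBBV}. Let
\begin{equation}
Q=\frac{nT}{\varepsilon},\qquad j=\Bigl\lfloor\frac{\ln Q}{2\ln(1/p)}\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac nj\Bigr\rfloor,\qquad T'=\Bigl\lfloor\frac T2\Bigr\rfloor,\qquad\theta=\frac{17\varepsilon}{mT'}.
\end{equation}
For large $n$ we have $1\le j\le n$ and $\theta\le102j/Q$, and hence $2\theta\le Q^{-1/2}\le p^j$.

\emph{The devices.} Preparations and measurements are ideal. Two layouts pair the qubits along even and odd bonds, and they offer ideal identity, NOT, CNOT and SWAP gates. The third layout has single-qubit cells and only one layer, which we call waiting. Choose $m$ disjoint blocks of $j$ consecutive qubits. Waiting applies to block $\beta$ the unitary
\begin{equation}
U_\beta=\exp\Bigl(-i\theta\sum_{a\in\{0,1\}^j}\sigma_{\beta,a}\,\Pi_{\beta,a}\Bigr),
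\end{equation}
where $\Pi_{\beta,a}$ projects the block onto the string $a$. We set $\sigma_{\beta,0}=0$, and the other $\sigma_{\beta,a}\in\{\pm1\}$ are unknown signs. The channel of $U_\beta$ is within $2\theta\le p^j$ of the identity, so every $\sigma$ defines a $(p,1)$-device.

\emph{Predictions reveal most signs.} Suppose that $\sigma$ and $\sigma'$ differ in at least a fraction $\frac18$ of the signs, and hence in at least $m/8$ blocks. We construct two $n$-bit strings $Z$ and $Z'$. In each block where the signs differ, pick a differing string $a$. Put $a$ in one of $Z,Z'$ and zeros in the other, choosing the order so that $(\sigma-\sigma')_{\beta,Z_\beta}-(\sigma-\sigma')_{\beta,Z'_\beta}=2$. Put zeros everywhere else.

By moving a control qubit along the chain, $O(n)$ ideal gates map $|00\cdots0\rangle$ to $|Z\rangle$ and $|10\cdots0\rangle$ to $|Z'\rangle$. Prepare $|{+}0\cdots0\rangle$, apply these gates, wait $T'$ times, undo the gates, and measure the Pauli operator $Y$ on the first qubit. This circuit has at most $T$ layers if $c_1$ is large enough. Up to a fixed sign, the mean outcome is $\sin\alpha_\sigma$, where
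\begin{equation}
\alpha_\sigma=\theta T'\sum_\beta\bigl(\sigma_{\beta,Z_\beta}-\sigma_{\beta,Z'_\beta}\bigr).
\end{equation}
Both $|\alpha_\sigma|$ and $|\alpha_{\sigma'}|$ are at most $17\varepsilon\le1$, and $\alpha_\sigma-\alpha_{\sigma'}\ge17\varepsilon/4$. The two outcome distributions are thus at $\ell_1$ distance at least $\frac{17}{4}\varepsilon\cos1>2\varepsilon$.

Given the learner's predictions, let $\hat\sigma$ be any sign pattern whose device they describe to within $\varepsilon$, or an arbitrary pattern if there is none. When the learner succeeds, $\hat\sigma$ is wrong in less than a fraction $\frac18$ of the signs. The expected fraction of wrong signs is therefore at most $\frac18+\frac1{10}<\frac14$.

\emph{Signs are hard to detect.} Let $P_\sigma$ be the distribution of the learner's transcript, including its random choices, and let $\sigma^i$ be $\sigma$ with the sign $i=(\beta,a)$ flipped. For two distributions, write $d(P,P')=1-\sum\sqrt{PP'}$. Their total variation distance satisfies $\mathrm{TV}^2\le2d$. A test between $P_\sigma$ and $P_{\sigma^i}$ errs with average probability at least $(1-\mathrm{TV})/2$. Averaging over uniform $\sigma$ and $i$, we obtain $\mathbb E\,\mathrm{TV}\ge\frac12$, and so
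\begin{equation}
\mathbb E_{\sigma,i}\,d(P_\sigma,P_{\sigma^i})\ge\tfrac18.
\label{eq:assouad}
\end{equation}

Consider one circuit with at most $D$ layers. Let $\Psi_\ell$ be the state vector before layer $\ell$ on the device $\sigma$. Flipping the sign $i$ changes the final vector by at most $2\theta\sum_\ell\|\Pi_i\Psi_\ell\|$. The distance $d_i$ between the two outcome distributions is at most half the square of this quantity. Hence, for every block $\beta$,
\begin{equation}
\sum_{a\ne0}d_{(\beta,a)}\le2\theta^2D\sum_\ell\sum_a\|\Pi_{\beta,a}\Psi_\ell\|^2\le2\theta^2D^2.
\label{eq:hybrid}
\end{equation}
To account for adaptivity, let $h$ run over the histories up to and including the choice of the $r$th circuit. Adding one run at a time gives
\begin{equation}
d(P_\sigma,P_{\sigma^i})=\sum_{r=1}^N\sum_h\sqrt{P_\sigma(h)P_{\sigma^i}(h)}\;d_i(h,\sigma)\le\sum_{r=1}^N\sum_h\frac{P_\sigma(h)+P_{\sigma^i}(h)}2\;d_i(h,\sigma).
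\end{equation}
Because $d_i(h,\sigma)=d_i(h,\sigma^i)$, the two terms on the right have the same average over $\sigma$. Averaging also over $i$ and using Eq.~\eqref{eq:hybrid}, we bound the left side of Eq.~\eqref{eq:assouad} by $2N\theta^2D^2/(2^j-1)$. Consequently,
\begin{equation}
N\ge\frac{2^j-1}{16\,\theta^2D^2}\ge\frac{(2^j-1)\,Q^2}{16\,(102j)^2D^2}.
\end{equation}
We have $2^j\ge\frac12Q^{\ln2/(2\ln(1/p))}$ and $\frac12\ln2>\frac14$. The claim follows for large $n$, since $Q\ge n$ and $j=O(\ln Q)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Details of the applications}
\label{app:applications}

\begin{proof}[Proof of Proposition~\ref{prop:dynamics}]
Expand the propagator of Eq.~\eqref{eq:generator} in a Dyson series in the couplings $\mathcal K_{cc'}$. For a set $I$ of edges between cells, let $\mathcal U_I$ be the sum of all terms in which exactly the couplings in $I$ appear. Equivalently, $\mathcal U_I$ is the alternating sum, over $I'\subseteq I$, of the propagators with only the couplings in $I'$ switched on. The latter form shows that $\mathcal U_I$ is a tensor product over the connected components of $I$ and the untouched cells.

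The uncoupled propagators between insertions are channels. The factor belonging to a component with $l$ edges therefore has norm at most $(e^J-1)^l\le(2J)^l$. It annihilates the trace, because its last inserted Lindbladian does. Preparing the environments and applying the final channels preserves these properties.

Let $w_S$ be the sum of these factors over all connected edge sets whose endpoints make up $S$. This gives Eq.~\eqref{eq:expansion}, with $w_S=0$ unless $|S|\ge2$. There are at most $2^{\Delta|S|}$ such edge sets, and each has at least $|S|-1\ge|S|/2$ edges. Hence $\|w_S\|_\diamond\le(2^\Delta\sqrt{2J})^{|S|}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prediction}]
The function $\hat P$ is unchanged if we replace $\hat\rho$, $\hat G$ and $\hat M$ by $B[\hat\rho]=\rho$, $B\hat GB^{-1}$ and $\hat MB^{-1}$. At any stage of the circuit, the state is a family of operators $X_h$ indexed by the earlier outcomes $h$, and we give it the norm $\sum_h\|X_h\|_1$. One adaptive step applies to each $X_h$ the operation selected by $h$. In this norm, a true step has operator norm at most one, and the corresponding step of the model differs from it by at most $\varepsilon$. Telescoping over at most $T+1$ steps proves the first claim. The second follows from Corollary~\ref{cor:samples} with accuracy $\varepsilon/(2T+2)$.
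\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agreement}]
Run Algorithm~\ref{alg:main} with the exact reduced maps of the first device as estimates. They satisfy the hypothesis of Theorem~\ref{thm:main} for both devices, each in its own gauge. By Corollary~\ref{cor:prediction}, the outcome distributions of both devices are within $(1+2E)^{T+1}-1$ of the same function $\hat P$.
\end{proof}

\end{document}
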